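\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{gmmds}{GM-MDS Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example 1 revisited}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{Cooperative Data Exchange with Few Senders:\\ Reed--Solomon Schemes over Nearly Minimal Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
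\maketitle

\begin{abstract}
We study the field size needed for cooperative data exchange in a fully connected network.
Li and Gastpar showed that, under a Hall-type condition and over a large enough field, a set of senders can make $K-d$ transmissions from which every node holding at least $d$ of the $K$ packets recovers the file.
By the GM-MDS theorem, a field with at least $2K-d-1$ elements is large enough.
We prove that, under the same condition, $K+m^{7m^2}$ elements suffice, where $m$ is the number of senders. The number of receivers is unrestricted.
The transmissions generate a Reed--Solomon code, and each of them combines exactly $d+1$ packets.
For fixed $m$, the field size exceeds the length of this code by only an additive constant, and the scheme can be computed deterministically with $\mathcal{O}(K^2)$ operations.
For an arbitrary number of senders we obtain weaker bounds. In particular, $(1+o(1))K$ elements suffice if the average number of senders holding a packet is bounded.
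The results also apply to data exchange with weighted cost.
\end{abstract}

\begin{IEEEkeywords}
Cooperative data exchange, Reed--Solomon codes, GM-MDS theorem, field size
\end{IEEEkeywords}

\section{Introduction}

A file consists of $K$ packets, each an element of a finite field of size $q$.
Each of $N$ nodes knows some of the packets and wants the rest.
The nodes share a noiseless broadcast channel, on which they may send linear combinations of the packets they know.
This is the \textit{Cooperative Data Exchange} (CDE) problem of El Rouayheb {\it et al.}~\cite{elrouayheb}.
The minimal number $R^*$ of transmissions can be computed in polynomial time~\cite{courtade,milosavljevic,ding}.

Li and Gastpar~\cite{ligastpar} found optimal schemes of a special form.
They proved that if some nodes can generate a combinatorial object called a $(d,K)$-Basis, then these nodes can make $R=K-d$ transmissions that serve \emph{every} node holding at least $d$ packets, whichever packets those are.
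They also proved that the best choice of $d$ gives $R=R^*$.
The coefficient matrix of such a scheme generates a Maximum Distance Separable (MDS) code of length $K$.
Thus a few senders can serve any number of listeners without knowing which packets the listeners hold.

This leaves two questions: (1) How large must the field be? (2) How are the coefficients found over a field of that size?
The theorem in~\cite{ligastpar} requires a large enough field.
The best general answer to the first question that we know of is $q\ge K+R-1$. It follows from the GM-MDS theorem of Lovett~\cite{lovett} and of Yildiz and Hassibi~\cite{yildiz}.
A Reed--Solomon code of length $K$ needs only $K$ evaluation points, so this bound asks for $R-1$ spare field elements, which can be almost as many again.
We show that the number of spare elements can be bounded in terms of the number of senders alone.

\subsection{Main Contributions}

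Let $m$ denote the number of nodes that transmit. All of the following results assume the hypothesis of~\cite[Theorem~1]{ligastpar}, namely that these nodes generate a $(d,K)$-Basis.
\begin{itemize}
\item[(1)] We prove that a Reed--Solomon scheme with $K-d$ transmissions exists whenever
\[
q\ge K+m^{7m^2}
\]
(Theorem~\ref{thm:main}). The evaluation points can be taken from any prescribed set of this size, in any characteristic. For fixed $m$ the requirement is $q\ge K+\mathcal{O}(1)$, and it is at most $K+\sqrt K$ for $m\le\frac13\sqrt{\log K/\log\log K}$. The constant is very large, so this result improves on the GM-MDS theorem only when $R$ is large compared with $m$.
\item[(2)] For arbitrary $m$, we show that $\lfloor\min\{R(R-1),d(d-1)(m-1)\}/K\rfloor$ spare elements suffice, which is less than $R-1$ whenever $2\le R<K$. If $m\ge2$ and no packet is held by more than two senders, then $m-2$ suffice (Theorem~\ref{thm:general}). Combined with (1), the first bound gives $q\ge(1+o(1))K$ for any number of senders, provided that a packet is held by boundedly many senders on average (Corollary~\ref{cor:replication}).
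\item[(3)] For fixed $m$, we compute the scheme in (1) deterministically with $\mathcal{O}(K^2)$ operations. As in~\cite{ligastpar}, every transmission combines exactly $d+1$ packets. The number of transmissions of each sender is preserved, so the results extend to the problem with weighted cost.
\end{itemize}

The bound $K+R-1$ arises from choosing the evaluation points one at a time, since a polynomial of degree up to $R-1$ has to be kept nonzero at each step.
To prove (1), we instead split the file into blocks whose size depends only on $m$, and choose the points one block at a time.
The effect of all earlier blocks on an unused point is described by an invertible matrix of order $m-1$.
Our key lemma says that a bounded number of unused points always contains a suitable choice for the next block, \emph{whatever} these matrices are.

\subsection{Further Related Work}

If the packets of all $N$ nodes are known and the MDS property is not required, then CDE is a multicast problem, and a field with more than $N$ elements suffices~\cite{jaggi,milosavljevic}.
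That bound is better than ours when $N$ is small. It grows with the number of receivers, however, and there are $\binom Kd$ possible receivers with $d$ packets.

The GM-MDS theorem was conjectured by Dau {\it et al.}~\cite{dau}. A closely related conjecture was made by Yan {\it et al.}~\cite{yan} for weakly secure data exchange.
The earlier result closest to ours is due to Halbawi {\it et al.}~\cite{halbawi}. In our terms, they showed that $q\ge K+1$ suffices for up to three senders, by a case analysis which they note does not extend directly to more.
Greaves and Syatriadi~\cite{greaves} obtained $q\ge K$ or $q\ge K+1$ for two special families of zero patterns.
Small fields are also known for suitably chosen sparse and balanced patterns~\cite{song,chen}.
In particular, Song and Cai~\cite{song} obtained $q\ge K+\lceil R(R-1)/K\rceil$ in that setting. Theorem~\ref{thm:general}(a) gives a bound of this form for all patterns. It is a simple refinement of the degree count in~\cite{dau}.

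Our proof applies the GM-MDS theorem to each block, and it borrows several other ideas.
The passage from zero patterns to polynomials that agree at prescribed points is familiar from list decoding~\cite{shangguan,bgm}.
The Steinitz lemma was used to decompose regular hypergraphs by Alon and Berman~\cite{alon}.
Building an interpolation basis as a product of polynomial matrices is standard in Hermite--Pad\'e approximation~\cite{beckermann}.
Evaluation points are merged in the proof in~\cite{lovett}, and a reduction from points on a variety to Reed--Solomon codes appears in the work of Brakensiek {\it et al.}~\cite{bdg}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model and introduces blocks.
Section~\ref{sec:main} proves the bounds on the field size.
Section~\ref{sec:algorithm} turns the main proof into an algorithm, and Section~\ref{sec:code} gives the coefficients of the transmissions.
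Section~\ref{sec:weighted} treats weighted cost, and Section~\ref{sec:conclusion} lists what remains open.
The key lemma is proved in the Appendix.

\section{System Model and Definitions}\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Logarithms are natural, and the constant in $\mathcal{O}_m(\cdot)$ depends only on $m$.
Let $\F$ be a finite field with $q$ elements and let $\Fb$ be its algebraic closure.

The packets are $P_1,\dots,P_K\in\F$.
Node $i\in[N]$ holds the packets with indices in $\bX_i\subseteq[K]$, and every packet is held by some node.
The \emph{senders} are numbered $1,\dots,m$, and sender $i$ makes $r_i\ge1$ transmissions.
For a set $\bI$ of nodes, put $\bX_\bI=\bigcup_{i\in\bI}\bX_i$ and $r(\bI)=\sum_{i\in\bI}r_i$. We use the same notation for other families of sets and numbers.
Throughout, $0\le d<K$ and $R=K-d$.
A linear scheme is described by its $R\times K$ coefficient matrix $A$, in which each of the $r_i$ rows belonging to sender $i$ is supported in $\bX_i$.

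\begin{definition}[Admissible rate vector]
A vector $\br=(r_1,\dots,r_m)$ of positive integers is \emph{$d$-admissible} if $r([m])=K-d$ and
\begin{equation}\label{eq:adm}
|\bX_\bI|\ge d+r(\bI)\qquad\text{for all }\emptyset\ne\bI\subseteq[m].
\end{equation}
\end{definition}

A $(d,K)$-Basis in the sense of~\cite{ligastpar} consists of $K-d$ binary vectors of length $K$, any $s\ge1$ of which together cover at least $s+d$ positions.
If a set of nodes generates the basis, then the support of each vector lies in $\bX_i$ for one of these nodes $i$.
Assign each vector to such a node, and let $r_i$ count the vectors assigned to node $i$. The nonzero counts form a $d$-admissible vector.
Condition~\eqref{eq:adm} is also necessary for $A$ to generate an MDS code of dimension $R$, by the Singleton bound for the rows of the senders in $\bI$.

\begin{definition}[Reed--Solomon scheme]
For distinct $\theta_1,\dots,\theta_K\in\F$, let $\mathcal{V}(\theta)$ be the $R\times K$ Vandermonde matrix with columns $(1,\theta_j,\dots,\theta_j^{R-1})^{\mathsf T}$.
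A linear scheme is a \emph{Reed--Solomon scheme} with evaluation points $\theta_1,\dots,\theta_K$ if $A=D\mathcal{V}(\theta)$ for an invertible matrix $D$.
\end{definition}

Equivalently, the rows of $A$ are the evaluations of $R$ linearly independent polynomials of degree less than $R$.
Any $R$ columns of $A$ are then independent, so every node with at least $d$ packets recovers the file.
The construction in~\cite[Section~V]{ligastpar} also starts from a Vandermonde matrix. The following example shows that distinctness of the points does not by itself make the transmissions independent.

\begin{example}\label{ex:three}
Let $K=6$ and $d=3$, and let three senders lack the packets $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, respectively.
The vector $(1,1,1)$ is $3$-admissible.
Take $\F=\F_7$ and $\theta=(1,6,2,5,3,4)$.
Each sender must use a polynomial of degree at most two that vanishes at the points of its two missing packets.
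Up to scalars, these polynomials are $x^2-1$, $x^2-4$ and $x^2-2$, which are linearly dependent.
Hence there is no Reed--Solomon scheme with these points in this order.
\end{example}

We first discard the packets that a sender does not need. Reductions of this kind appear in~\cite{dau,bgm}, and we include the short proof.

\begin{lemma}\label{lem:trim}
Let $\br$ be $d$-admissible. Let $\bY_i\subseteq\bX_i$, $i\in[m]$, be sets that still satisfy~\eqref{eq:adm}, but no longer do so when any one element is removed from any one of them. Then $|\bY_i|=d+r_i$ for all $i$.
\end{lemma}

\begin{proof}
The function $\lambda(\bI)=|\bY_\bI|-d-r(\bI)$ is submodular, and it is nonnegative on nonempty sets.
Hence the sets that contain a fixed $i$ and have $\lambda=0$ are closed under intersection.
Suppose that $\lambda(\{i\})>0$.
For each $j\in\bY_i$, minimality gives a set $\bI_j\ni i$ with $\lambda(\bI_j)=0$ and $j\notin\bY_{\bI_j\setminus\{i\}}$.
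The intersection $\bI$ of these sets has $\lambda(\bI)=0$.
Therefore $\bI'=\bI\setminus\{i\}$ is nonempty, and $\bY_i\cap\bY_{\bI'}=\emptyset$.
This gives $\lambda(\bI)=\lambda(\{i\})+\lambda(\bI')+d>0$, a contradiction.
\end{proof}

Fix such sets $\bY_i$. By~\eqref{eq:adm}, they cover $[K]$.
If $m=1$, any distinct evaluation points will do (see Section~\ref{sec:code}).
In the remaining definitions and in Lemmas~\ref{lem:dual}--\ref{lem:select} we therefore assume $m\ge2$, and we put
\[
\mu=m-1,\qquad \bH_j=\{i\in[m]:j\in\bY_i\}\ne\emptyset .
\]

\begin{definition}[Block]
Let $\delta\ge0$ be an integer. A set $\bJ\subseteq[K]$ is a \emph{block of level $\delta$} if
\begin{equation}\label{eq:block}
\sum_{j\in\bJ}\bigl(|\bH_j\cap\bI|-1\bigr)^+\le\delta(|\bI|-1)\qquad\text{for all }\emptyset\ne\bI\subseteq[m],
\end{equation}
with equality for $\bI=[m]$.
\end{definition}

A disjoint union of blocks is a block, and the levels add.
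The left side of~\eqref{eq:block} equals $\sum_{i\in\bI}|\bY_i\cap\bJ|-|\bY_\bI\cap\bJ|$.
With $\rho_i=|\bY_i\cap\bJ|-\delta$, the definition therefore reads
\begin{equation}\label{eq:block2}
|\bY_\bI\cap\bJ|\ge\delta+\rho(\bI)\quad\text{for all }\emptyset\ne\bI\subseteq[m],\qquad |\bJ|=\delta+\rho([m]).
\end{equation}
Taking $\bI=[m]\setminus\{i\}$ shows that $\rho_i\ge0$.
By Lemma~\ref{lem:trim}, the whole file $[K]$ is a block of level $d$, with $\rho_i=r_i$.

Let $b_1,\dots,b_\mu$ be the unit row vectors of length $\mu$, and let $b_m=0$.
For each packet $j$, fix $i_j\in\bH_j$ and let $C_j$ be the $(|\bH_j|-1)\times\mu$ matrix with rows $b_i-b_{i_j}$, $i\in\bH_j\setminus\{i_j\}$.
For a column vector $f=(f_1,\dots,f_\mu)^{\mathsf T}$, with the convention $f_m=0$, the equation $C_jf=0$ says that the entries $f_i$ with $i\in\bH_j$ are all equal.

\begin{definition}[Good points]
Let $\bJ$ be a block of level $\delta$. For scalars $\theta=(\theta_j)_{j\in\bJ}$ and $\mu\times\mu$ matrices $(M_j)_{j\in\bJ}$, define
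\begin{equation}\label{eq:Delta}
\Delta_\bJ\bigl(\theta,(M_j)\bigr)=\det\begin{bmatrix}C_jM_j&\theta_jC_jM_j&\cdots&\theta_j^{\delta-1}C_jM_j\end{bmatrix}_{j\in\bJ},
\end{equation}
where the rows for the different $j$ are stacked.
The matrix is square of order $\delta\mu$ by the equality in~\eqref{eq:block}, and an empty determinant is $1$.
When every $M_j$ is the identity matrix, we write $\Delta_\bJ(\theta)$.
The points $\theta_j$ are \emph{good} for $\bJ$ if they are distinct and $\Delta_\bJ(\theta)\ne0$.
\end{definition}

The determinant~\eqref{eq:Delta} is nonzero exactly when $f=0$ is the only vector of $\mu$ polynomials of degree less than $\delta$ with $C_jM_jf(\theta_j)=0$ for all $j\in\bJ$.

\begin{lemma}\label{lem:dual}
Let $\bJ$ be a block of level $\delta$, and put $k=|\bJ|-\delta$. Distinct points $(\theta_j)_{j\in\bJ}$ of $\F$ or of $\Fb$ are good for $\bJ$ if and only if the $k$ polynomials
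\begin{equation}\label{eq:polys}
x^a\prod_{j\in\bJ\setminus\bY_i}(x-\theta_j),\qquad i\in[m],\quad 0\le a<\rho_i,
\end{equation}
are linearly independent.
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the code consisting of the vectors $(f(\theta_j))_{j\in\bJ}$ with $\deg f<\delta$.
Its dual consists of the vectors $(c_jg(\theta_j))_{j\in\bJ}$ with $\deg g<k$, for certain fixed nonzero $c_j$.
Let $\mathcal{D}_i$ be the space of words of $\mathcal{C}^\perp$ supported in $\bY_i$.
Since $|\bJ\setminus\bY_i|=k-\rho_i$, the polynomials in~\eqref{eq:polys} with index $i$ give a basis of $\mathcal{D}_i$.
So the polynomials~\eqref{eq:polys} are independent if and only if $\sum_i\mathcal{D}_i=\mathcal{C}^\perp$, that is, if and only if $\bigcap_i\mathcal{D}_i^\perp=\mathcal{C}$.

A word $z$ lies in $\mathcal{D}_i^\perp$ exactly when some polynomial $f_i$ of degree less than $\delta$ satisfies $f_i(\theta_j)=z_j$ for all $j\in\bY_i\cap\bJ$.
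This polynomial is unique, because $|\bY_i\cap\bJ|\ge\delta$.
Thus the words of $\bigcap_i\mathcal{D}_i^\perp$ correspond to the tuples $(f_1,\dots,f_m)$ in which, for each $j\in\bJ$, the values $f_i(\theta_j)$ with $i\in\bH_j$ agree.
The word lies in $\mathcal{C}$ exactly when $f_1=\dots=f_m$.
Subtracting $f_m$ from every $f_i$ proves the lemma.
\end{proof}

For $\bJ=[K]$, the polynomials~\eqref{eq:polys} have degree less than $R$, and those with index $i$ vanish at the points of all packets outside $\bY_i$.
Hence good points for $[K]$ give a Reed--Solomon scheme with rate vector $\br$.
We use the following form of the result of~\cite{lovett,yildiz}. It is the case of $0$--$1$ vectors in~\cite[Theorem~1.7]{lovett}.

\begin{gmmds}
Let $k\ge1$, and let $\bS_1,\dots,\bS_\ell\subseteq[n]$ satisfy $|\bS_i|\le k-1$ and
\[
\sum_{i\in\bI}(k-|\bS_i|)+\Bigl|\bigcap_{i\in\bI}\bS_i\Bigr|\le k\qquad\text{for all }\emptyset\ne\bI\subseteq[\ell].
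\]
If $\theta_1,\dots,\theta_n$ are indeterminates, then the polynomials $x^a\prod_{j\in\bS_i}(x-\theta_j)$, with $i\in[\ell]$ and $0\le a<k-|\bS_i|$, are linearly independent over $\F(\theta_1,\dots,\theta_n)$.
\end{gmmds}

\begin{lemma}\label{lem:generic}
Every block has good points in $\Fb$.
\end{lemma}

\begin{proof}
If $k=0$, any distinct points are good by Lemma~\ref{lem:dual}.
Otherwise apply the GM-MDS theorem to the sets $\bS_i=\bJ\setminus\bY_i$ with $\rho_i\ge1$. Its hypothesis follows from~\eqref{eq:block2}.
The determinant of the coefficients of~\eqref{eq:polys} is thus a nonzero polynomial in $\theta$.
Since $\Fb$ is infinite, it is nonzero at some tuple of distinct points.
\end{proof}

\section{Main Results}\label{sec:main}

Our main theorem bounds the number of spare evaluation points independently of $K$, $d$ and $N$.

\begin{theorem}\label{thm:main}
Let $\br$ be a $d$-admissible rate vector for $m$ senders, and let $\Theta\subseteq\F$ be any set with
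\[
|\Theta|\ge K+m^{7m^2}.
\]
Then there is a Reed--Solomon scheme with rate vector $\br$ and evaluation points in $\Theta$, in which every transmission combines exactly $d+1$ packets.
\end{theorem}

The proof has three steps. We split the file into small blocks, describe what is needed to append a block, and show that this can always be achieved with few unused points.
For the first step we use the Steinitz lemma in the form of~\cite{grinberg}: finitely many vectors of norm at most $1$ in an $\eta$-dimensional real normed space, with sum zero, can be ordered so that all partial sums have norm at most $\eta$.

\begin{lemma}\label{lem:split}
Let $\eta=m(m-1)$ and $L=(2\eta+1)^\eta$. The set $[K]$ can be partitioned into blocks $\bJ_1,\dots,\bJ_T$, of levels $\delta_1,\dots,\delta_T$, such that $\sum_t\delta_t=d$ and $|\bJ_t|+\delta_t\le L$ for all $t$.
\end{lemma}

\begin{proof}
We first replace the inequalities~\eqref{eq:block} by $\eta$ equations.
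Fix a sender $i$. For every $\bI\subseteq[m]\setminus\{i\}$,
\[
|\bY_\bI\setminus\bY_i|=|\bY_{\bI\cup\{i\}}|-d-r_i\ge r(\bI),
\]
and $|[K]\setminus\bY_i|=\sum_{l\ne i}r_l$.
By Hall's theorem, we can assign each $j\notin\bY_i$ to a sender $\sigma_i(j)\in\bH_j$ so that every sender $l\ne i$ receives exactly $r_l$ packets.
For $j\in\bY_i$, put $\sigma_i(j)=i$.
In both cases $\sigma_i(j)\in\bH_j$ and $i\notin\bH_j\setminus\{\sigma_i(j)\}$.

Define $v_j\in\{0,1\}^\eta$, indexed by the ordered pairs $(i,l)$ of distinct senders, by
\begin{equation}\label{eq:v}
v_j(i,l)=1\iff l\in\bH_j\setminus\{\sigma_i(j)\}.
\end{equation}
Then $\sum_{j\in[K]}v_j(i,l)=|\bY_l|-r_l=d$. Thus $\sum_jv_j=d\mathbf{1}$, where $\mathbf{1}$ is the all-ones vector.

We claim that any set $\bJ$ with $\sum_{j\in\bJ}v_j=\delta\mathbf{1}$ is a block of level $\delta$.
Given a nonempty $\bI$, choose $i\in\bI$ and add the coordinates $(i,l)$ with $l\in\bI\setminus\{i\}$. This gives
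\[
\delta(|\bI|-1)=\sum_{j\in\bJ}\bigl|(\bH_j\setminus\{\sigma_i(j)\})\cap\bI\bigr|\ge\sum_{j\in\bJ}\bigl(|\bH_j\cap\bI|-1\bigr)^+,
\]
with equality for $\bI=[m]$, as claimed.

The family consisting of $v_1,\dots,v_K$ and $d$ copies of $-\mathbf{1}$ has sum zero.
Partition it into minimal nonempty subfamilies with sum zero.
By the claim, each subfamily gives a block, whose level is its number of copies of $-\mathbf{1}$.
Consider a subfamily with $\ell$ members, ordered by the Steinitz lemma for the maximum norm.
By minimality, its partial sums of lengths $0,\dots,\ell-1$ are distinct.
They are integer points of $[-\eta,\eta]^\eta$, so $\ell\le L$.
\end{proof}

For the second step, call a $\mu\times\mu$ polynomial matrix \emph{monic of degree $\delta$} if it equals $x^\delta I_\mu$ plus terms of lower degree.
Suppose that $(\theta_j)_{j\in\bJ'}$ is good for a block $\bJ'$ of level $\delta'$.
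Then there is a unique monic matrix $Q(x)$ of degree $\delta'$ with
\[
C_jQ(\theta_j)=0\qquad\text{for all }j\in\bJ',
\]
because the lower coefficients of each column solve a linear system with determinant $\Delta_{\bJ'}(\theta)$.
We call $Q$ the \emph{kernel matrix} of these points. For the empty block, $Q=I_\mu$.

\begin{lemma}\label{lem:append}
Let $(\theta_j)_{j\in\bJ'}$ be points of $\F$ that are good for a block $\bJ'$ of level $\delta'$, with kernel matrix $Q$.
\begin{itemize}
\item[(a)] $Q(y)$ is invertible for every $y\in\F\setminus\{\theta_j:j\in\bJ'\}$.
\item[(b)] Let $\bJ$ be a block of level $\delta$ disjoint from $\bJ'$. Let $(\theta_j)_{j\in\bJ}$ be distinct points of $\F$, different from those of $\bJ'$, such that
\begin{equation}\label{eq:append}
\Delta_\bJ\bigl((\theta_j)_{j\in\bJ},(Q(\theta_j))_{j\in\bJ}\bigr)\ne0 .
\end{equation}
Then all the points together are good for $\bJ'\cup\bJ$. Their kernel matrix is $QU$, where $U$ is the unique monic matrix of degree $\delta$ with $C_jQ(\theta_j)U(\theta_j)=0$ for all $j\in\bJ$.
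\end{itemize}
\end{lemma}

\begin{proof}
Let $f\in\F[x]^\mu$ satisfy $C_jf(\theta_j)=0$ for all $j\in\bJ'$.
Since $Q$ is monic, division gives $f=Qg+h$ with $\deg h<\delta'$ and $\deg g\le\deg f-\delta'$.
The remainder $h$ satisfies the same conditions as $f$, so $h=0$ by goodness. Thus $f=Qg$.

Apply this to the columns of $\pi(x)I_\mu$, where $\pi(x)=\prod_{j\in\bJ'}(x-\theta_j)$.
We obtain $\pi I_\mu=QG$ for a polynomial matrix $G$, and evaluating at $y$ proves (a).

For (b), let $\deg f<\delta'+\delta$ and $C_jf(\theta_j)=0$ for all $j\in\bJ'\cup\bJ$.
Then $f=Qg$ with $\deg g<\delta$, and $C_jQ(\theta_j)g(\theta_j)=0$ for all $j\in\bJ$.
By~\eqref{eq:append}, $g=0$, so the points are good.
Condition~\eqref{eq:append} also gives the existence and uniqueness of $U$.
The product $QU$ is monic of degree $\delta'+\delta$ and satisfies the conditions of both blocks.
\end{proof}

The entries of $Q$ may have degree comparable to $K$, so counting the roots of~\eqref{eq:append} would again require many spare points.
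The third step avoids this by using nothing about the matrices $Q(y)$ except their invertibility.

\begin{lemma}\label{lem:select}
Let $\bJ$ be a block of level $\delta\ge1$. Let $\bB\subseteq\F$, and for each $y\in\bB$ let $M_y$ be an arbitrary invertible $\mu\times\mu$ matrix over $\F$. If
\begin{equation}\label{eq:pool}
|\bB|>|\bJ|\,\delta\,\mu^2\,m^{\mu^2},
\end{equation}
then there are distinct $\theta_j\in\bB$, $j\in\bJ$, such that $\Delta_\bJ\bigl(\theta,(M_{\theta_j})\bigr)\ne0$.
\end{lemma}

The proof is given in the Appendix. Its idea is that the pairs $(y,M_y)$ lie on a variety whose dimension and degree do not depend on $\bB$.
On any irreducible subvariety along which $y$ varies, we can let $|\bJ|$ points approach a common limit and rescale $y$.
The matrices then become equal, and Lemma~\ref{lem:generic} shows that the determinant is not identically zero.
B\'ezout's theorem converts this into the bound~\eqref{eq:pool}.

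\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\ge2$, and take the blocks of Lemma~\ref{lem:split}.
Since $2\eta+1\le m^3$, we have $L\le m^{3m(m-1)}$. Hence
\begin{equation}\label{eq:count}
|\bJ_t|\,\delta_t\,\mu^2m^{\mu^2}\le m^{6m(m-1)+2+(m-1)^2}<m^{7m^2}.
\end{equation}
Suppose that good points in $\Theta$ have been chosen for $\bJ_1\cup\dots\cup\bJ_{t-1}$, with kernel matrix $Q$. This holds trivially for $t=1$.
The set $\bB$ of unused points of $\Theta$ has at least $|\bJ_t|+m^{7m^2}$ elements, and $Q(y)$ is invertible for all $y\in\bB$ by Lemma~\ref{lem:append}(a).
If $\delta_t=0$, any distinct points of $\bB$ satisfy~\eqref{eq:append} for $\bJ_t$.
If $\delta_t\ge1$, such points exist by Lemma~\ref{lem:select} and~\eqref{eq:count}.
By Lemma~\ref{lem:append}(b), we obtain good points for $\bJ_1\cup\dots\cup\bJ_t$.

After $T$ steps we have good points for $[K]$, and hence a Reed--Solomon scheme by Lemma~\ref{lem:dual}.
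Lemma~\ref{lem:code} in Section~\ref{sec:code} chooses its rows to have weight $d+1$, and also covers $m=1$.
\end{proof}

\begin{example}
Place five senders on a cycle. For each of the five triples of consecutive senders, let $2u$ packets be held by exactly these three senders.
Then $K=10u$. One sender holds $6u$ packets, two hold at least $8u$, and any three hold all of them.
So $(u,u,u,u,u)$ is $5u$-admissible.
Two packets of each kind form a block of level $5$, and the file splits into $u$ such blocks.
The GM-MDS theorem asks for $q\ge15u-1$, whereas Theorem~\ref{thm:main} asks for $q\ge10u+\mathcal{O}(1)$.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} can be stated for zero patterns.
Let $k\le n$, and let $\bS_1,\dots,\bS_k\subseteq[n]$ satisfy the MDS condition $|\bI|+|\bigcap_{i\in\bI}\bS_i|\le k$ for all nonempty $\bI\subseteq[k]$.
Suppose that only $m$ distinct sets occur.
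Their complements, with their multiplicities as rates, satisfy~\eqref{eq:adm} for $K=n$ and $d=n-k$.
Hence, for $q\ge n+m^{7m^2}$, some $[n,k]$ Reed--Solomon code has a generator matrix whose $i$th row vanishes on $\bS_i$ for every $i$.
\end{remark}

The next theorem gives bounds that remain useful when there are many senders.

\begin{theorem}\label{thm:general}
Let $\br$ be a $d$-admissible rate vector for $m$ senders. The conclusion of Theorem~\ref{thm:main} holds for $\Theta\subseteq\F$ in each of the following cases.
\begin{itemize}
\item[(a)] $|\Theta|\ge K+\lfloor S/K\rfloor$, where $S=\min\{R(R-1),\,d(d-1)(m-1)\}$.
\item[(b)] $m\ge2$, no packet is held by more than two senders, and $|\Theta|\ge K+m-2$.
\end{itemize}
\end{theorem}

\begin{proof}
If $m=1$ or $d=0$, any distinct points can be used. Otherwise it suffices, as before, to find good points for $[K]$.

(a) Let $G_1(\theta)$ be the determinant of the coefficients of~\eqref{eq:polys} for $\bJ=[K]$, and let $G_2(\theta)=\Delta_{[K]}(\theta)$.
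Both are nonzero polynomials by Lemmas~\ref{lem:dual} and~\ref{lem:generic}.
Their degrees in $\theta_j$ are at most $R-r(\bH_j)$ and $(d-1)(|\bH_j|-1)$, respectively.
Let $g_j$ be the smaller of these two numbers. Since
\[
\sum_j\bigl(R-r(\bH_j)\bigr)=\sum_ir_i(R-r_i)\le R(R-1),\qquad\sum_j(|\bH_j|-1)=d(m-1),
\]
we have $\sum_jg_j\le S$.
Number the packets so that $g_1\ge\dots\ge g_K$. Then $jg_j\le S$, and $(K-j)(K-g_j)\ge0$ gives
\begin{equation}\label{eq:greedy}
j+g_j\le K+\lfloor jg_j/K\rfloor\le|\Theta|.
\end{equation}
Call distinct points $\theta_1,\dots,\theta_j$ \emph{extendable} if they can be completed to good points in $\Fb$.
By Lemma~\ref{lem:dual}, this is equivalent to $G_1$ remaining a nonzero polynomial after they are substituted, and also to $G_2$ doing so.
Given extendable points $\theta_1,\dots,\theta_{j-1}$, at most $g_j$ new values of $\theta_j$ therefore destroy extendability.
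By~\eqref{eq:greedy}, some element of $\Theta$ avoids these values and the $j-1$ points already used. Induction on $j$ proves (a).

(b) Regard the packets with $|\bH_j|=2$ as the edges of a multigraph on $[m]$.
By~\eqref{eq:block}, it has $d\mu$ edges, and every nonempty vertex set $\bI$ spans at most $d(|\bI|-1)$ of them.
By the theorem of Nash-Williams~\cite{nash}, the latter condition implies that the edges can be partitioned into $d$ forests. These must be spanning trees.
Each tree is a block of level $1$ with $\mu$ packets, and each remaining packet is a block of level $0$.

We now follow the proof of Theorem~\ref{thm:main}, replacing Lemma~\ref{lem:select} by a theorem of Chappell~\cite{chappell}.
It states that a $(2\mu-1)\times\mu$ array of elements of a matroid, each row of which consists of $\mu$ independent elements, contains $\mu$ independent entries with no two in the same row or column.
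When a tree $\bJ$ is reached, at least $\mu+m-2=2\mu-1$ points $y$ are unused.
The row vectors $C_j$, $j\in\bJ$, form a basis of $\F^\mu$, and so do the vectors $C_jQ(y)$ for each unused $y$.
Chappell's theorem gives distinct unused points $\theta_j$ for which the vectors $C_jQ(\theta_j)$ are independent. This is~\eqref{eq:append}.
\end{proof}

\begin{corollary}\label{cor:replication}
Let $K\ge16$, let $\br$ be $d$-admissible, and suppose that $\sum_{i\in[m]}|\bX_i|\le\tau K$. For any number of senders, the conclusion of Theorem~\ref{thm:main} holds if
\[
|\Theta|\ge K+\max\Bigl\{\sqrt K,\;3\tau^2K\sqrt{\log\log K/\log K}\Bigr\}.
\]
For fixed $\tau$, the right side is $(1+o(1))K$.
\end{corollary}

\begin{proof}
Put $m_0=\frac13\sqrt{\log K/\log\log K}$.
If $m\le m_0$, then $\log m\le\frac12\log\log K$, so $m^{7m^2}\le K^{7/18}\le\sqrt K$ and Theorem~\ref{thm:main} applies.
Suppose that $m>m_0$. Every sender holds at least $d$ packets, so $d\le\tau K/m$.
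Hence $S/K\le d^2m/K\le\tau^2K/m_0$, and Theorem~\ref{thm:general}(a) applies.
\end{proof}

We can now state the results of Li and Gastpar with an explicit field size.
Let $\mathcal{M}=\min_{i\in[N]}|\bX_i|$, and let $d^*$ be the largest $d$ for which the nodes generate a $(d,K)$-Basis.
By~\cite[Theorem~3]{ligastpar}, $R^*=K-\min\{\mathcal{M},d^*\}$.

\begin{theorem}\label{thm:cde}
Suppose that a set of $m$ nodes generates a $(d,K)$-Basis, and that
\begin{equation}\label{eq:q}
q\ge K+\min\left\{m^{7m^2},\ \Bigl\lfloor\frac{R(R-1)}K\Bigr\rfloor,\ \Bigl\lfloor\frac{d(d-1)(m-1)}K\Bigr\rfloor\right\}.
\end{equation}
Then these nodes have a Reed--Solomon scheme over $\F$ with $R=K-d$ transmissions, each combining exactly $d+1$ packets, from which every node with at least $d$ packets recovers the file.
If $d=\min\{\mathcal{M},d^*\}$, then all nodes recover the file and the number of transmissions is minimal.
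\end{theorem}

\begin{proof}
As noted in Section~\ref{sec:model}, the basis gives a $d$-admissible vector for at most $m$ senders.
The right side of~\eqref{eq:q} is nondecreasing in $m$, so Theorem~\ref{thm:main} or Theorem~\ref{thm:general}(a) applies with $\Theta=\F$.
If $d=\min\{\mathcal{M},d^*\}$, then every node holds at least $d$ packets and $R=R^*$.
\end{proof}

\begin{remark}
For fixed $m$, the bound~\eqref{eq:q} is optimal up to an additive constant in two senses.
First, a Reed--Solomon scheme needs $q\ge K$.
Second, any linear scheme with $K-d$ transmissions that serves every set of $d$ packets generates an MDS code. If $q$ is prime and $2\le d\le K-2$, such a code requires $q\ge K-1$ by Ball's theorem~\cite{ball}.
Moreover, the prime powers have density zero. So for fixed $m$ and all $K$ outside a set of density zero, the smallest field with at least $K$ elements already satisfies~\eqref{eq:q}.
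\end{remark}

\section{Algorithm}\label{sec:algorithm}

The proof of Theorem~\ref{thm:main} gives a deterministic algorithm.
The geometry in the Appendix only guarantees that a bounded search succeeds, and no variety has to be computed.
We assume $m\ge2$ and take an admissible rate vector as input. An optimal one can be found by the methods of~\cite{courtade,milosavljevic,ding}.

\subsection{Searching for Blocks}

Algorithm~\ref{alg:blocks} follows the proofs of Lemmas~\ref{lem:trim} and~\ref{lem:split}.
One pass of deletions is enough, because a deletion that violates~\eqref{eq:adm} still violates it after the sets have shrunk.
The family $\mathcal{F}$ always has sum zero, so the subfamily required in the loop exists by the proof of Lemma~\ref{lem:split}.

\begin{algorithm}[!htbp]
\caption{Search for Blocks}\label{alg:blocks}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bX_1,\dots,\bX_m$ and a $d$-admissible vector $\br$.
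\State \textbf{Output:} the sets $\bY_i$ and the blocks $\bJ_t$ with their levels $\delta_t$.
\State \textbf{Initialization:} $\bY_i=\bX_i$ for all $i\in[m]$.
\For{$i\in[m]$ and $j\in\bX_i$}
\State remove $j$ from $\bY_i$ if the resulting sets satisfy~\eqref{eq:adm}
\EndFor
\State compute $\sigma_1,\dots,\sigma_m$ by bipartite matching, and $v_1,\dots,v_K$ by~\eqref{eq:v}
\State let $\mathcal{F}$ consist of $v_1,\dots,v_K$ and $d$ copies of $-\mathbf{1}$
\While{$\mathcal{F}\ne\emptyset$}
\State remove from $\mathcal{F}$ a nonempty subfamily with sum zero and at most $L$ members
\State output its packets as a block, with its number of copies of $-\mathbf{1}$ as the level
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Searching for Evaluation Points}

Algorithm~\ref{alg:points} stores the kernel matrix only through its values at the unused points.
By Lemma~\ref{lem:append}, it maintains $M_y=Q(y)$ for all $y\in\bB$.
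Each search succeeds by Lemma~\ref{lem:select} and~\eqref{eq:count}, or trivially if $\delta_t=0$.

\begin{algorithm}[!htbp]
\caption{Search for Evaluation Points}\label{alg:points}
\begin{algorithmic}[1]
\State \textbf{Input:} the output of Algorithm~\ref{alg:blocks} and a set $\Theta$ of $K+m^{7m^2}$ field elements.
\State \textbf{Output:} good points $\theta_1,\dots,\theta_K$.
\State \textbf{Initialization:} $\bB=\Theta$ and $M_y=I_\mu$ for all $y\in\bB$.
\For{$t=1,\dots,T$}
\State take any $\bB'\subseteq\bB$ with $|\bB'|=|\bJ_t|+m^{7m^2}$
\State search $\bB'$ exhaustively for distinct $(\theta_j)_{j\in\bJ_t}$ with $\Delta_{\bJ_t}(\theta,(M_{\theta_j}))\ne0$
\State find the monic $U$ of degree $\delta_t$ with $C_jM_{\theta_j}U(\theta_j)=0$ for all $j\in\bJ_t$
\State $\bB\gets\bB\setminus\{\theta_j:j\in\bJ_t\}$
\State $M_y\gets M_yU(y)$ for all $y\in\bB$
\EndFor
\end{algorithmic}
\end{algorithm}

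\subsection{Complexity}

We count field operations and operations on indices and counters.
Algorithm~\ref{alg:blocks} tests~\eqref{eq:adm} at most $mK$ times, at a cost of $\mathcal{O}_m(K)$ each.
Each map $\sigma_i$ needs at most $K$ augmenting paths in a network with $\mathcal{O}(mK)$ edges.
The members of $\mathcal{F}$ take at most $2^\eta+1$ different values, so there are only $\mathcal{O}_m(1)$ multisets of at most $L$ values to try. Each of the at most $K$ blocks is therefore found with $\mathcal{O}_m(K)$ operations.

In Algorithm~\ref{alg:points}, the search and the computation of $U$ cost $\mathcal{O}_m(1)$ per block, and the update of the matrices $M_y$ costs $\mathcal{O}_m(K)$.
Together with Lemma~\ref{lem:code} below, this computes the scheme of Theorem~\ref{thm:main} with $\mathcal{O}_m(K^2)$ operations.
When $R$ and $d$ are both proportional to $K$, this is the order of the number $R(d+1)$ of nonzero coefficients.
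Because of the exhaustive searches, our bound on the hidden constant is doubly exponential in a polynomial of $m$.

\section{Code Construction}\label{sec:code}

Once the evaluation points are known, each sender can compute its coefficients from a product formula.
Sender $i$ chooses any set $\bZ_i\subset\bY_i$ of size $d$. For each of the $r_i$ packets $l\in\bY_i\setminus\bZ_i$, it transmits
\begin{equation}\label{eq:code}
\sum_{j\in\bZ_i\cup\{l\}}p_{i,l}(\theta_j)P_j,\qquad\text{where}\quad p_{i,l}(x)=\prod_{j\in[K]\setminus(\bZ_i\cup\{l\})}(x-\theta_j).
\end{equation}

\begin{lemma}\label{lem:code}
Let $\theta_1,\dots,\theta_K\in\F$ be distinct, and assume that $m=1$ or that the points are good for $[K]$.
Then~\eqref{eq:code} is a Reed--Solomon scheme with rate vector $\br$ in which every transmission combines exactly $d+1$ packets.
Its coefficients can be computed with $\mathcal{O}(mK^2)$ field operations.
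\end{lemma}

\begin{proof}
The polynomial $p_{i,l}$ has degree $R-1$, and $p_{i,l}(\theta_j)\ne0$ exactly for the $d+1$ indices $j\in\bZ_i\cup\{l\}$.
Evaluating at the points of $\bY_i\setminus\bZ_i$ shows that the $r_i$ polynomials of sender $i$ are independent. This settles independence for $m=1$.
In general, they form a basis of the $r_i$-dimensional space of polynomials of degree less than $R$ that vanish at $\theta_j$ for all $j\notin\bY_i$.
The polynomials with index $i$ in~\eqref{eq:polys} span the same space, so all $R$ polynomials $p_{i,l}$ are independent by Lemma~\ref{lem:dual}.

Put $F_i(x)=\prod_{j\notin\bZ_i}(x-\theta_j)$.
The values $F_i(\theta_j)$ for $j\in\bZ_i$, and the values $p_{i,l}(\theta_l)$, cost $\mathcal{O}(K^2)$ operations per sender.
Every other nonzero coefficient is a quotient $F_i(\theta_j)/(\theta_j-\theta_l)$.
\end{proof}

\begin{example*}
Every packet is held by two senders, so one spare point is enough by Theorem~\ref{thm:general}(b).
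Indeed, for $\theta=(1,6,2,5,3,0)$ the polynomials in~\eqref{eq:code} are $x^2-1$, $x^2-4$ and $x^2-3x$.
They are independent over $\F_7$ and give
\[
A=\begin{bmatrix}
0&0&3&3&1&6\\
4&4&0&0&5&3\\
5&4&5&3&0&0
\end{bmatrix}.
\]
Each transmission combines four packets, and any node holding three packets recovers the other three.
\end{example*}

\section{Weighted Cost of Transmissions}\label{sec:weighted}

Suppose that $N\ge2$ and that a transmission by node $i$ costs $w_i>0$.
The weighted problem is to minimize $\sum_iw_ir_i$ over the nonnegative integer vectors that satisfy the Slepian--Wolf constraints
\begin{equation}\label{eq:sw}
r([N]\setminus\bI)\ge K-|\bX_\bI|\qquad\text{for all }\emptyset\ne\bI\subsetneq[N].
\end{equation}
Only vectors with sum at most $K$ need to be considered~\cite{milosavljevic,ligastpar}. Every such nonzero vector is realized by our construction.

\begin{theorem}\label{thm:weighted}
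Let $(r_1,\dots,r_N)$ be a nonnegative integer vector that satisfies~\eqref{eq:sw}, has $m\ge1$ nonzero entries, and has sum $R\le K$. Put $d=K-R$.
If $q$ satisfies~\eqref{eq:q}, then there is a Reed--Solomon scheme over $\F$ with this rate vector from which all nodes recover the file.
In particular, if the vector has minimum weighted cost, then so does the scheme.
\end{theorem}

\begin{proof}
Constraint~\eqref{eq:sw} is equivalent to $|\bX_\bI|\ge d+r(\bI)$, and this inequality also holds for $\bI=[N]$.
Hence the nonzero entries form a $d$-admissible vector, and every node holds at least $d$ packets.
Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:general}(a) with $\Theta=\F$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the MDS schemes of Li and Gastpar can be realized by Reed--Solomon codes with a number of spare field elements that depends only on the number of senders.
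For a fixed number of senders, this lowers the sufficient field size from $K+R-1$ to $K+\mathcal{O}(1)$ without any additional transmission, and the scheme can be computed with quadratically many operations.
We have not settled the case of many senders that each hold a large part of the file. There our bound still asks for a number of spare elements proportional to $K$.
We also do not know whether $m^{7m^2}$ can be replaced by a polynomial in $m$, as it can when each packet is held by at most two senders, or whether spare elements are needed at all.

\appendix[Proof of Lemma~\ref{lem:select}]

We work over $\Fb$, put $n=|\bJ|$, and number the packets of $\bJ$ as $1,\dots,n$.
The determinant~\eqref{eq:Delta} satisfies the polynomial identities
\begin{align}
\Delta_\bJ\bigl((y_0+\lambda\gamma_j)_j,(M_j)_j\bigr)&=\lambda^{\mu\delta(\delta-1)/2}\,\Delta_\bJ\bigl((\gamma_j)_j,(M_j)_j\bigr),\label{eq:affine}\\
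\Delta_\bJ\bigl(\theta,(M_0,\dots,M_0)\bigr)&=(\det M_0)^\delta\,\Delta_\bJ(\theta).\label{eq:constant}
\end{align}
For~\eqref{eq:affine}, the binomial theorem shows that the matrix on the left is the matrix on the right times a block triangular matrix with diagonal blocks $\lambda^aI_\mu$, $0\le a<\delta$.
For~\eqref{eq:constant}, factor $M_0$ out of each of the $\delta$ groups of columns.

Let $\Sigma$ be the image of the Segre--Veronese embedding
\[
\mathbb{P}^1\times\mathbb{P}^{\mu^2-1}\longrightarrow\mathbb{P}^{(\delta+1)\mu^2-1},\qquad
\bigl((s:y),M\bigr)\longmapsto\bigl(s^\delta M:s^{\delta-1}yM:\cdots:y^\delta M\bigr),
\]
where $M$ is a nonzero $\mu\times\mu$ matrix up to scalars.
The variety $\Sigma$ is irreducible, and its Hilbert polynomial is $(\delta t+1)\binom{t+\mu^2-1}{\mu^2-1}$. Hence
\begin{equation}\label{eq:scroll}
\dim\Sigma=\mu^2,\qquad\deg\Sigma=\delta\mu^2 .
\end{equation}
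Let $\Sigma^\circ$ be the open subset of points $z(y,M)=(M:yM:\cdots:y^\delta M)$ with $y\in\Fb$ and $M$ invertible.
The coordinate $y$ is a regular function on $\Sigma^\circ$.

Write a point of the ambient projective space as $z=(z^{(0)}:\cdots:z^{(\delta)})$, where each $z^{(a)}$ is a $\mu\times\mu$ matrix, and define
\[
\Phi(z_1,\dots,z_n)=\det\begin{bmatrix}C_jz_j^{(0)}&C_jz_j^{(1)}&\cdots&C_jz_j^{(\delta-1)}\end{bmatrix}_{j\in[n]}.
\]
This polynomial is homogeneous of degree $|\bH_j|-1\le\mu$ in the coordinates of $z_j$.
At $z_j=z(\theta_j,M_j)$ it equals $\Delta_\bJ(\theta,(M_j))$.
We first prove an auxiliary lemma.

\begin{lemma}\label{lem:variety}
Let $W\subseteq\Sigma$ be closed and irreducible, and suppose that $y$ takes at least two values on $W\cap\Sigma^\circ$. Then $\Phi$ does not vanish identically on $W^n$.
\end{lemma}

\begin{proof}
The set $W\cap\Sigma^\circ$ is open and dense in $W$, so it contains a smooth point $z(y_0,M_0)$ of $W$.
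Choose an affine open neighborhood $O\subseteq W\cap\Sigma^\circ$ of this point on which some fixed entry of $M$ is nonzero, and scale $M$ so that this entry is $1$. We scale $M_0$ in the same way.
Then $y$ and the entries of $M$ belong to the coordinate ring $\Fb[O]$.

Let $e=\dim W$. Expansion in local parameters at the smooth point gives an injective homomorphism
\[
\Fb[O]\longrightarrow\Fb[[t_1,\dots,t_e]].
\]
Since $O$ is dense in $W\cap\Sigma^\circ$, the function $y-y_0$ is not zero on $O$.
Its expansion therefore has a lowest nonzero homogeneous part $h$, of some degree $\nu\ge1$.
As $\Fb$ is algebraically closed, $h$ takes every value in $\Fb$.

By Lemma~\ref{lem:generic}, there is $\beta\in\Fb^n$ with $\Delta_\bJ(\beta)\ne0$.
Choose $u_j\in\Fb^e$ with $h(u_j)=\beta_j$.
The substitution $(t_1,\dots,t_e)=\epsilon u_j$ gives a homomorphism $\varphi_j:\Fb[O]\to\Fb[[\epsilon]]$ such that
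\[
\varphi_j(y)=y_0+\epsilon^\nu\gamma_j,\qquad\gamma_j\equiv\beta_j\pmod\epsilon,\qquad\varphi_j(M)\equiv M_0\pmod\epsilon,
\]
for a power series $\gamma_j$.
Together, $\varphi_1,\dots,\varphi_n$ define a homomorphism from $\Fb[O^n]=\Fb[O]^{\otimes n}$ to $\Fb[[\epsilon]]$.
With our scaling, $\Phi$ is an element of $\Fb[O^n]$. By~\eqref{eq:affine}, its image is
\[
\epsilon^{\nu\mu\delta(\delta-1)/2}\,\Delta_\bJ\bigl((\gamma_j)_j,(\varphi_j(M))_j\bigr).
\]
By~\eqref{eq:constant}, the second factor has constant term $(\det M_0)^\delta\Delta_\bJ(\beta)\ne0$.
Hence $\Phi$ is a nonzero regular function on $O^n$.
\end{proof}

We use B\'ezout's theorem in the following form~\cite[Theorems~I.7.2 and~I.7.7]{hartshorne}.
Let $W$ be an irreducible projective variety of dimension $e\ge1$, and let $F$ be a form of degree at most $\mu$ that does not vanish identically on $W$.
Then the irreducible components of $W\cap\{F=0\}$, if there are any, have dimension $e-1$, and their degrees sum to at most $\mu\deg W$.

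\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\Gamma=\{z(y,M_y):y\in\bB\}\subseteq\Sigma^\circ$.
This set has $|\bB|$ points, and $y$ takes different values at different points.
Suppose that the conclusion of the lemma fails. Then $\Phi$ vanishes at every $n$-tuple of distinct points of $\Gamma$.
We claim that every closed irreducible $W\subseteq\Sigma$ satisfies
\begin{equation}\label{eq:claim}
|\Gamma\cap W|\le n\,m^{\dim W}\deg W .
\end{equation}

We use induction on $e=\dim W$.
The claim is clear if $|\Gamma\cap W|\le1$, which covers $e=0$.
Otherwise, Lemma~\ref{lem:variety} shows that $\Phi$ is nonzero at some point of $W^n$.
Let $s\ge0$ be the largest integer for which there is a tuple $(z_1,\dots,z_n)\in W^n$ such that $\Phi(z_1,\dots,z_n)\ne0$ and $z_1,\dots,z_s$ are distinct points of $\Gamma$.
By assumption, $s<n$. Fix such a tuple, with fixed homogeneous coordinates, and put
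\[
F(z)=\Phi(z_1,\dots,z_s,z,z_{s+2},\dots,z_n).
\]
This is a form of degree at most $\mu$, and it is nonzero at $z_{s+1}\in W$.
By the maximality of $s$, it vanishes at every point of $\Gamma\cap W$ other than $z_1,\dots,z_s$.
Applying the induction hypothesis to the components of $W\cap\{F=0\}$ gives
\[
|\Gamma\cap W|\le s+n\,m^{e-1}\mu\deg W\le n\,m^{e-1}(1+\mu)\deg W=n\,m^e\deg W .
\]
This proves~\eqref{eq:claim}.
Taking $W=\Sigma$ and using~\eqref{eq:scroll}, we obtain $|\bB|\le n\,\delta\mu^2m^{\mu^2}$, which contradicts~\eqref{eq:pool}.
\end{proof}

\end{document}
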